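\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}

\title{A maximum principle for finite sections\\ of the optimal causal filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of Yang's $L_1$-approximation theorems for the optimal
causal filter of a stationary time series with short or long memory. A maximum
principle shows that the finite predictor coefficients are bounded in $\ell_1$,
uniformly in the sample size and the horizon. This gives Baxter's inequality for
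all filters at once, without a series expansion of the finite predictor. The long
memory rate $O(n^{-d})$ requires a condition on the slowly varying factor that is
missing from the original statement. We prove the rate under a necessary and
sufficient condition, which is weaker than the one the original proof uses. The
mean squared error bounds are proved with no additional condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a real, mean zero, second-order stationary process $\{X_t\}_{t\in\Z}$.
Write $V$ for its closed linear span in $L^2$, and $P_I$ for the orthogonal
projection onto the closed span of $\{X_t:t\in I\}$. A filter
$H(B)=\sum_{k\in\Z}h_kB^k$, with $B$ the backshift, defines the target
$Y_n=\sum_kh_kX_{n-k}$. Its best linear predictors from the infinite past and from
a sample of size $n$ are
\[
\widehat Y_n=P_{(-\infty,n]}Y_n=\sum_{k=1}^{\infty}\hat h_kX_{n+1-k},
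\qquad
\widehat Y_n^{(n)}=P_{[1,n]}Y_n=\sum_{k=1}^{n}\hat h_{k,n}X_{n+1-k}.
\]
The sequence $\{\hat h_k\}$ is the optimal causal filter. Split the first series as
\[
\widehat Y_n=\widetilde Y_n^{(n)}+W_n,\qquad
\widetilde Y_n^{(n)}=\sum_{k\le n}\hat h_kX_{n+1-k},\qquad
W_n=\sum_{k>n}\hat h_kX_{n+1-k}.
\]
\cite{Y24} obtained rates of convergence for the $L_1$-difference and for two root
mean squared prediction errors (MSPEs):
\[
D_n=\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|,\qquad
\widetilde\sigma_n=\|\widehat Y_n^{(n)}-\widetilde Y_n^{(n)}\|_V,\qquad
\sigma_n=\|\widehat Y_n^{(n)}-\widehat Y_n\|_V.
\]
All three are determined by $W_n$. Indeed,
$\widehat Y_n^{(n)}=P_{[1,n]}\widehat Y_n$, so
\begin{equation}\label{eq:basic}
\sum_{k=1}^n(\hat h_{k,n}-\hat h_k)X_{n+1-k}=P_{[1,n]}W_n
\qquad\text{and}\qquad
\widetilde\sigma_n^2+\sigma_n^2=\|W_n\|_V^2.
\end{equation}
Projecting $W_n$ term by term leads to a question that involves neither the filter
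nor a rate:
\begin{center}
\emph{Are the coefficients of $P_{[1,n]}X_t$ bounded in $\ell_1$, uniformly in $n$
and $t$?}
\end{center}
We show by a short argument that they are, and we deduce the rates from this.

\subsection{Literature review and contributions}

Theorem numbers for \cite{Y24} refer to the arXiv version. No result of that paper,
and no earlier form of Baxter's inequality, is used in our proofs.

\medskip\noindent\textbf{Short memory framework:}
The comparison of $D_n$ with $\sum_{k>n}|\hat h_k|$ goes back to \cite{B62,B63}.
Multistep predictors were treated by \cite{F91} and \cite{SRY}, and \cite{Y24}
derives his short memory rates from a lemma of the latter paper. We prove these
rates directly. For square summable filters, the term $o(n^{1-\alpha})$ in his
bound for $D_n$ improves to $o(n^{-\alpha})$.

\medskip\noindent\textbf{Long memory framework:}
\cite{IK06} proved Baxter's inequality for the one-step predictor. They use von
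Neumann's alternating projection theorem to expand the finite predictor in a series
whose terms are iterated sums of the numbers $\beta_n=\sum_j\psi_j\phi_{n+j}$,
where $\psi_j$ and $\phi_j$ are the MA and AR coefficients. The sharp asymptotics
$\beta_n\sim\sin(\pi d)/(\pi n)$ let them compare these sums with multiple
integrals, which are then summed through the Taylor series of $\arcsin$ and its
square. \cite{Y24} carries this method over to all horizons. Expansions of the same
kind underlie the multivariate results of \cite{IKP18} and \cite{IY23}. Our proof
needs none of these steps.

Theorem 3.3 of \cite{Y24} asserts $D_n=O(n^{-d})$ for an arbitrary slowly varying
factor $\ell$ in the MA coefficients. In that generality it is false, even for
$H(B)=B^{-1}$ (Section \ref{sec:example}). Its proof relies on Proposition 4.1 of
that paper, which holds only if $\ell(n)$ is bounded away from zero and infinity,
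as it is for ARFIMA processes. We prove the assertion for every process for which
it is true, and we give a bound that is valid for every $\ell$.

\medskip\noindent\textbf{Uniform Baxter's inequality:}
Like \cite{IK06}, we begin by projecting onto the infinite past and reflecting the
sample. Where they iterate this step, we apply it once, at the horizon whose finite
predictor has the largest $\ell_1$-norm. Under short memory this amounts to Baxter's
device of absorbing a small tail. Under long memory the tail is not uniformly
small, and we use the signs of the coefficients. The model for the argument is the
familiar maximum principle for absorbed random walks; the link between such walks
and Toeplitz matrices is classical \citep{SS60}. We have not seen it used for
Baxter's inequality under long memory. The passage from multistep predictors to
general filters, through formula (\ref{eq:hhat}), follows \cite{Y24}.

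\subsection{Organization}

Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} states the
results. Section \ref{sec:baxter} contains the main argument, and Section
\ref{sec:proofs} deduces the rates. Section \ref{sec:ell} shows that our condition
on $\ell$ is necessary. Neither that section nor the Appendix is needed for the
$L_1$-approximation theorems.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\{X_t\}$ is purely nondeterministic, with autocovariance $\gamma$ and
Wold decomposition $X_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, $\psi_0=1$. The AR
coefficients are defined by $\phi_0=-1$ and
\begin{equation}\label{eq:inverse}
\Big(\sum_{j\ge0}\psi_jz^j\Big)\Big(1-\sum_{j\ge1}\phi_jz^j\Big)=1,\qquad |z|<1.
\end{equation}
We always have $\sum_j|\phi_j|<\infty$. The letters $c$ and $C$ denote positive
constants that may change from line to line and depend only on the process (and on
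$\ell$ below). We write $a\asymp b$ for $cb\le a\le Cb$.

Wiener's prediction formula \citep[see, e.g.,][equation (2.16)]{IK06} states that
for $m\in\N=\{1,2,\dots\}$,
\begin{equation}\label{eq:wiener}
P_{(-\infty,n]}X_{n+m}=\sum_{k\ge1}\phi_k^mX_{n+1-k},\qquad
\phi_k^m=\sum_{i=1}^{m}\psi_{m-i}\phi_{k+i-1}.
\end{equation}
From (\ref{eq:inverse}) and (\ref{eq:wiener}) we read off the standard recursion
\begin{equation}\label{eq:rec}
\phi_k^1=\phi_k,\qquad \phi_1^m=\psi_m,\qquad
\phi_k^{m+1}=\phi_{k+1}^m+\psi_m\phi_k,
\end{equation}
and the bounds
\begin{equation}\label{eq:tails}
\sum_{k>n}|\phi_k^m|\le\sum_{i=0}^{m-1}|\psi_i|\sum_{j>n}|\phi_j|\quad(n\ge0),
\qquad
\sum_{m\ge1}|\phi_k^m|\le\sum_{i\ge0}|\psi_i|\sum_{j\ge k}|\phi_j|.
\end{equation}

The variables $X_1,\dots,X_n$ are linearly independent. For $x\in V$ we may
therefore define
\[
|x|_n=\sum_{s=1}^n|c_s|,\qquad\text{where }P_{[1,n]}x=\sum_{s=1}^nc_sX_s.
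\]
This is a continuous seminorm, so the triangle inequality applies to any series that
converges in $V$. By (\ref{eq:basic}), $D_n=|W_n|_n$. Moreover,
\begin{equation}\label{eq:props}
|X_t|_n=1\ \ (1\le t\le n),\qquad |X_t|_n=|X_{n+1-t}|_n\ \ (t\in\Z),\qquad
\lim_{|t|\to\infty}|X_t|_n=0.
\end{equation}
The last two properties follow from the normal equations
$\sum_sc_s\gamma(s-r)=\gamma(t-r)$, $1\le r\le n$, since $\gamma$ is even and tends
to zero. In particular, the maximum
\[
M_n=\max_{t\in\Z}|X_t|_n
\]
is finite and is attained.

\section{Main results}\label{sec:main}

Let $\mathcal C_\alpha$ be the Banach space of sequences with
$\|a\|_\alpha=\sum_k(1+|k|)^\alpha|a_k|<\infty$. Thus $\|a\|_0$ is the
$\ell_1$-norm. The two classes of processes are those of \cite{Y24}.

\begin{assumption}[Short memory]\label{as:SM}
For some $\alpha\ge0$, both $\|\psi\|_\alpha$ and $\|\phi\|_\alpha$ are finite.
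\end{assumption}

\begin{assumption}[Long memory]\label{as:LM}
For some $d\in(0,1/2)$ and some positive slowly varying function $\ell$,
\[
\psi_j\sim j^{d-1}\ell(j)\qquad\text{and}\qquad
\phi_j\sim\frac{d\sin(\pi d)}{\pi}\,\frac{j^{-1-d}}{\ell(j)}
\qquad\text{as }j\to\infty.
\]
\end{assumption}

Under Assumption \ref{as:LM} we put $w_n=n^d\ell(n)$. Karamata's theorem
\citep[Section 1.5.6]{BGT} gives
\begin{equation}\label{eq:karamata}
\sum_{i=0}^{m-1}|\psi_i|\asymp w_m,\qquad \sum_{j>n}|\phi_j|\asymp 1/w_n,
\qquad m,n\in\N.
\end{equation}

\begin{theorem}[$L_1$-approximation, short memory]\label{thm:SM}
Let Assumption \ref{as:SM} hold.
\begin{itemize}
\item[(i)] If $\{h_k\}\in\ell_1$, then
$D_n=o(n^{-\alpha})+O(\sum_{k\ge n}|h_k|)$.
\item[(ii)] If $\alpha\ge1$ and $\{h_k\}\in\ell_2$, then
$D_n=o(n^{-\alpha})+O(\sup_{k\ge n}|h_k|)$.
\end{itemize}
\end{theorem}

\begin{theorem}[$L_1$-approximation, long memory]\label{thm:LM}
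Let Assumption \ref{as:LM} hold. For all $\{h_k\}\in\ell_1$ and $n\in\N$,
\begin{equation}\label{eq:LMbound}
D_n\le C\sum_{m\ge1}|h_{-m}|\min\Big(1,\frac{w_m}{w_n}\Big)+C\sum_{k\ge n}|h_k|.
\end{equation}
In particular, $D_n=O(n^{-d})$ for every $\{h_k\}\in\mathcal C_d$, provided that
\begin{equation}\tag{L}\label{eq:L}
\sup\{\ell(m)/\ell(n):m,n\in\N,\ m\le n\}<\infty.
\end{equation}
\end{theorem}

Condition (\ref{eq:L}) holds if $\ell(n)$ is bounded away from zero and infinity,
and also if $\ell$ is nondecreasing. It cannot be weakened.

\begin{prop}\label{prop:nec}
Under Assumption \ref{as:LM}, if $D_n=O(n^{-d})$ for every
$\{h_k\}\in\mathcal C_d$, then (\ref{eq:L}) holds.
\end{prop}

We turn to the prediction errors.

\begin{theorem}[MSPEs, short memory]\label{thm:mseSM}
Let Assumption \ref{as:SM} hold.
\begin{itemize}
\item[(i)] If $\{h_k\}\in\ell_1$, then $\widetilde\sigma_n$ and $\sigma_n$ are both
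$o(n^{-\alpha})+O(\sum_{k\ge n}|h_k|)$.
\item[(ii)] If $\alpha\ge1$ and $\{h_k\}\in\ell_2$, then
\[
\widetilde\sigma_n=o(n^{-\alpha})+O\Big(\sup_{k\ge n}|h_k|\Big),\qquad
\sigma_n=o(n^{1-\alpha})+O\Big(\Big\{\sum_{k\ge n}h_k^2\Big\}^{1/2}\Big).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[MSPEs, long memory]\label{thm:mseLM}
Let Assumption \ref{as:LM} hold, with any $\ell$. If $\{h_k\}\in\mathcal C_d$, then
$\widetilde\sigma_n$ and $\sigma_n$ are both $O(n^{-d})$.
\end{theorem}

Theorems \ref{thm:SM}--\ref{thm:mseLM} correspond to Theorems 3.2--3.5 of
\cite{Y24}.

\section{Uniform Baxter's inequality}\label{sec:baxter}

\subsection{The inequality and a maximum principle}

\begin{theorem}\label{thm:baxter}
Under Assumption \ref{as:SM} or \ref{as:LM}, there is $M<\infty$ such that
\begin{equation}\label{eq:M}
M_n\le M\qquad\text{and}\qquad\sum_{k\ge1}|\phi_k^m|\le M,\qquad m,n\in\N.
\end{equation}
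Consequently, for any target whose predictor
$\widehat Y_n=\sum_k\hat h_kX_{n+1-k}$ converges in $V$,
\begin{equation}\label{eq:baxter}
\sum_{k=1}^n|\hat h_k-\hat h_{k,n}|\le M\sum_{k>n}|\hat h_k|,\qquad n\in\N.
\end{equation}
\end{theorem}

Inequality (\ref{eq:baxter}) is immediate from (\ref{eq:M}), because
$D_n=|W_n|_n\le M_n\sum_{k>n}|\hat h_k|$. For $H(B)=B^{-m}$ it is Baxter's
inequality for the $m$-step predictor, with a constant independent of $m$.

To prove (\ref{eq:M}), define for $N\in\N$ and $A\ge1$
\[
F_m(N,A)=\frac1A\sum_{k\le N}|\phi_k^m|+\sum_{k>N}|\phi_k^m|.
\]
This quantity is nonincreasing in $N$ and in $A$. For fixed $m$, it tends to zero as
$N,A\to\infty$.

\begin{lemma}[Maximum principle]\label{lem:max}
Suppose there are $N\in\N$ and $A\ge1$ such that $F_m(N,A)<1$ for all sufficiently
large $m$. Then (\ref{eq:M}) holds for some $M<\infty$.
\end{lemma}

\begin{proof}
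Only finitely many $m$ are excluded, so after increasing $N$ and $A$ we have
$F_m(N,A)<1$ for all $m\in\N$. In particular, $\sum_k|\phi_k^m|<A$.

Let $n\ge N$ and suppose that $M_n>A$. Then $M_n>1$, so by (\ref{eq:props}) we have
$M_n=|X_{n+m}|_n$ for some $m\in\N$. Since
$P_{[1,n]}=P_{[1,n]}P_{(-\infty,n]}$, formula (\ref{eq:wiener}) gives
\[
M_n=\Big|\sum_{k\ge1}\phi_k^mX_{n+1-k}\Big|_n
\le\sum_{k\le n}|\phi_k^m|+M_n\sum_{k>n}|\phi_k^m|
=M_nF_m(n,M_n).
\]
This is impossible, because $F_m(n,M_n)\le F_m(N,A)<1$. Hence $M_n\le A$ for
$n\ge N$, and we take $M=\max(A,M_1,\dots,M_N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:baxter} under short memory}

Let $A=2\|\psi\|_0\|\phi\|_0$ and choose $N$ with
$\|\psi\|_0\sum_{j>N}|\phi_j|<1/2$. By (\ref{eq:tails}), $F_m(N,A)<1$ for all $m$,
and Lemma \ref{lem:max} applies. \qed

\subsection{Proof of Theorem \ref{thm:baxter} under long memory}\label{sec:LMproof}

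Besides $\sum_j|\phi_j|<\infty$, we use only the following consequences of
Assumption \ref{as:LM}: the sequences $\psi_j$ and $\phi_j$ are eventually positive,
and
\[
\frac{\psi_{j+1}}{\psi_j}\to1,\qquad\frac{\phi_{j+1}}{\phi_j}\to1,\qquad
\sum_j\psi_j=\infty,\qquad\sum_jj\phi_j=\infty.
\]
Each of the next three steps is an induction based on (\ref{eq:rec}).

\medskip\noindent\emph{Step 1: $\sum_{k\ge1}\phi_k^m=1$ for every $m$.}
As $z\uparrow1$, the first factor in (\ref{eq:inverse}) tends to infinity. Hence
$\sum_{k\ge1}\phi_k=1$, which is the case $m=1$. Summing (\ref{eq:rec}) over $k$
gives
\[
\sum_{k\ge1}\phi_k^{m+1}=\sum_{k\ge1}\phi_k^m-\phi_1^m+\psi_m=\sum_{k\ge1}\phi_k^m.
\]

\noindent\emph{Step 2: there are $K,L\in\N$ such that $\phi_k^m>0$ for $k>K$ and
$m\ge L$.}
Choose $L$ such that $\sum_{i<L}\psi_i>0$ and $\psi_m>0$ for all $m\ge L$. By
(\ref{eq:wiener}), $\phi_k^L/\phi_k\to\sum_{i<L}\psi_i$ as $k\to\infty$. So there is
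$K$ such that $\phi_k>0$ and $\phi_k^L>0$ for $k>K$. The identity
$\phi_k^{m+1}=\phi_{k+1}^m+\psi_m\phi_k$ carries this positivity from $m$ to $m+1$
for every $m\ge L$.

\medskip\noindent\emph{Step 3: for each $k$,
$\phi_k^m/\psi_m\to\tau_k:=\sum_{j\ge k}\phi_j$ as $m\to\infty$.}
For $k=1$, both sides equal one. If the claim holds for $k$, then
\[
\frac{\phi_{k+1}^m}{\psi_m}
=\frac{\phi_k^{m+1}}{\psi_{m+1}}\cdot\frac{\psi_{m+1}}{\psi_m}-\phi_k
\longrightarrow\tau_k-\phi_k=\tau_{k+1}.
\]

Now $\tau_k>0$ for $k>K$, and $\sum_{k>K}\tau_k=\sum_{j>K}(j-K)\phi_j=\infty$. We can
therefore fix $N\ge K$ with $\sum_{k\le N}(\tau_k-\frac12|\tau_k|)>0$. For $m\ge L$,
Steps 1 and 2 give $\sum_{k>N}|\phi_k^m|=1-\sum_{k\le N}\phi_k^m$. By Step 3,
\[
\frac{1-F_m(N,2)}{\psi_m}
=\sum_{k\le N}\frac{\phi_k^m-\frac12|\phi_k^m|}{\psi_m}
\longrightarrow\sum_{k\le N}\Big(\tau_k-\frac12|\tau_k|\Big)>0
\qquad\text{as }m\to\infty.
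\]
Thus $F_m(N,2)<1$ for all large $m$, and Lemma \ref{lem:max} applies. \qed

\begin{remark}
Under short memory, the proof gives (\ref{eq:baxter}) for large $n$ with the
constant $2\|\psi\|_0\|\phi\|_0$, which is smaller than the one in Theorem 4.1 of
\cite{Y24}. Under long memory we do not compute the constant. The series expansion
also gives information on individual coefficients, which our argument does not.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

We first identify $\hat h_k$. If $\{h_k\}\in\ell_1$, the series for $Y_n$ converges
absolutely in $V$, and $\sum_{m,k}|h_{-m}\phi_k^m|<\infty$ by (\ref{eq:M}).

Suppose instead that Assumption \ref{as:SM} holds with $\alpha\ge1$ and that
$\{h_k\}\in\ell_2$. The Wold decomposition and (\ref{eq:tails}) give, respectively,
\begin{equation}\label{eq:l2}
\Big\|\sum_ka_kX_k\Big\|_V\le\|\varepsilon_0\|_V\|\psi\|_0\Big(\sum_ka_k^2\Big)^{1/2},
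\qquad
\sum_{m\ge1}\sum_{k>n}|\phi_k^m|\le\|\psi\|_0\sum_{j>n}j|\phi_j|
\end{equation}
for $\{a_k\}\in\ell_2$ and $n\ge0$. So again the series for $Y_n$ converges, and
$\sum_{m,k}|h_{-m}\phi_k^m|<\infty$.

In both cases we may project $Y_n$ term by term, apply (\ref{eq:wiener}) and
interchange the sums. This yields
\begin{equation}\label{eq:hhat}
\hat h_k=h_{k-1}+g_k,\qquad g_k=\sum_{m\ge1}h_{-m}\phi_k^m.
\end{equation}
The coefficients of $\widehat Y_n$ are unique, as one sees by taking inner products
with $\varepsilon_n,\varepsilon_{n-1},\dots$ in turn. It follows that
\begin{equation}\label{eq:htail}
\sum_{k>n}|\hat h_k|\le\sum_{m\ge1}|h_{-m}|\sum_{k>n}|\phi_k^m|+\sum_{k\ge n}|h_k|.
\end{equation}

\subsection{Proof of Theorem \ref{thm:SM}}

Note that
$\sum_{j>n}|\phi_j|\le n^{-\alpha}\sum_{j>n}j^\alpha|\phi_j|=o(n^{-\alpha})$.

(i) By (\ref{eq:tails}) and (\ref{eq:htail}),
\begin{equation}\label{eq:SMtail}
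\sum_{k>n}|\hat h_k|\le\|h\|_0\|\psi\|_0\sum_{j>n}|\phi_j|+\sum_{k\ge n}|h_k|.
\end{equation}
Now apply (\ref{eq:baxter}).

(ii) By (\ref{eq:props}), (\ref{eq:wiener}) and (\ref{eq:M}), we have
$|X_{1-m}|_n=|X_{n+m}|_n\le M\sum_k|\phi_k^m|$. Hence, by (\ref{eq:l2}),
\[
D_n=|W_n|_n\le\sum_{m\ge1}|\hat h_{n+m}|\,|X_{1-m}|_n
\le M\|\psi\|_0\|\phi\|_1\sup_{k>n}|\hat h_k|.
\]
The result follows, since (\ref{eq:hhat}) and (\ref{eq:tails}) give
\[
\sup_{k>n}|\hat h_k|\le\sup_{k\ge n}|h_k|
+\|\psi\|_0\sup_{m\ge1}|h_{-m}|\sum_{j>n}|\phi_j|.\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem \ref{thm:LM}}

By (\ref{eq:M}), (\ref{eq:tails}) and (\ref{eq:karamata}),
\[
\sum_{k>n}|\phi_k^m|\le C\min(1,w_m/w_n),\qquad m,n\in\N.
\]
Together with (\ref{eq:baxter}) and (\ref{eq:htail}), this is (\ref{eq:LMbound}).
Under (\ref{eq:L}) we have $w_m/w_n\le C(m/n)^d$ for $m\le n$, while $1\le(m/n)^d$
for $m\ge n$. So the right side of (\ref{eq:LMbound}) is at most $C\|h\|_dn^{-d}$.
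\qed

\subsection{Proof of Theorem \ref{thm:mseSM}}

By (\ref{eq:basic}), both errors are at most
$\|W_n\|_V\le\gamma(0)^{1/2}\sum_{k>n}|\hat h_k|$. Thus (i) follows from
(\ref{eq:SMtail}). For (ii), use $\widetilde\sigma_n\le\gamma(0)^{1/2}D_n$ and
Theorem \ref{thm:SM}(ii). Also, by (\ref{eq:hhat}) and (\ref{eq:l2}),
\[
\sigma_n\le\gamma(0)^{1/2}\sum_{k>n}|g_k|+\Big\|\sum_{k\ge n}h_kX_{n-k}\Big\|_V
\le C\sup_{m\ge1}|h_{-m}|\sum_{j>n}j|\phi_j|+C\Big(\sum_{k\ge n}h_k^2\Big)^{1/2},
\]
and $\sum_{j>n}j|\phi_j|=o(n^{1-\alpha})$. \qed

\subsection{Proof of Theorem \ref{thm:mseLM}}

Put $W_n^m=\sum_{k>n}\phi_k^mX_{n+1-k}$. By (\ref{eq:hhat}),
\[
W_n=\sum_{m\ge1}h_{-m}W_n^m+\sum_{k\ge n}h_kX_{n-k}.
\]
Lemma \ref{lem:var} gives $\|W_n^m\|_V\le C(m/n)^d$. Hence
$\|W_n\|_V\le C\|h\|_dn^{-d}$, and (\ref{eq:basic}) completes the proof. \qed

\section{The role of the slowly varying function}\label{sec:ell}

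Let $D_n^m=|W_n^m|_n$ denote the value of $D_n$ for $H(B)=B^{-m}$.

\subsection{Proof of Proposition \ref{prop:nec}}

By (\ref{eq:LMbound}), each map $h\mapsto n^dD_n$ is a continuous seminorm on
$\mathcal C_d$. By hypothesis these seminorms are pointwise bounded. The uniform
boundedness principle gives $n^dD_n\le C\|h\|_d$, and in particular
\begin{equation}\label{eq:UB}
D_n^m\le C(m/n)^d,\qquad m,n\in\N.
\end{equation}
Let $m\le n$ with $m$ large. By Step 2 of Section \ref{sec:LMproof} and Lemma
\ref{lem:lower},
\[
D_n^m\ge c\sum_{k=n+1}^{2n}\phi_k^m
=c\sum_{i=1}^m\psi_{m-i}\sum_{k=n+1}^{2n}\phi_{k+i-1}.
\]
By (\ref{eq:regular}), each inner sum lies between $c/w_n$ and $C/w_n$. Only finitely
many $\psi_j$ are negative, so (\ref{eq:karamata}) yields $D_n^m\ge(cw_m-C)/w_n$.
Since $w_m\to\infty$, there is $m_1$ such that $D_n^m\ge cw_m/w_n$ for
$m_1\le m\le n$. Comparison with (\ref{eq:UB}) gives $\ell(m)\le C\ell(n)$ in this
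range. Taking $m=m_1$ shows that $\inf_{n\in\N}\ell(n)>0$, which covers the
finitely many $m<m_1$. \qed

\subsection{An example}\label{sec:example}

Let $\Lambda(z)=-z^{-1}\log(1-z)=\int_0^1(1-tz)^{-1}dt$. This function has positive
real part in the unit disc, and $\Lambda(0)=1$. By Theorem VI.2 of \cite{FS09}, for
$a\notin\{0,-1,-2,\dots\}$ the $j$-th Taylor coefficient of
$(1-z)^{-a}\Lambda(z)^b$ is asymptotic to $j^{a-1}(\log j)^b/\Gamma(a)$. Define
$\sum_j\psi_jz^j=(1-z)^{-d}/\Lambda(z)$, and define $\phi_j$ by
(\ref{eq:inverse}). Then
\[
\psi_j\sim\frac{j^{d-1}}{\Gamma(d)\log j},\qquad
\phi_j\sim\frac{d\,j^{-1-d}\log j}{\Gamma(1-d)}.
\]
Let $X_t=\sum_j\psi_j\varepsilon_{t-j}$ for a white noise $\{\varepsilon_t\}$. Since
$\{\psi_j\}\in\ell_2$ and $\{\phi_j\}\in\ell_1$, we have
$\varepsilon_t=X_t-\sum_{j\ge1}\phi_jX_{t-j}$, so this is the Wold decomposition. As
$\Gamma(d)\Gamma(1-d)=\pi/\sin(\pi d)$, Assumption \ref{as:LM} holds with
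$\ell(x)=1/\{\Gamma(d)\log(e+x)\}$. Lemma \ref{lem:lower}, (\ref{eq:regular}) and
(\ref{eq:LMbound}) now give
\[
D_n^1\asymp 1/w_n\asymp n^{-d}\log n\qquad\text{for large }n.
\]
So the rate $O(n^{-d})$ fails for the one-step predictor of this process.

\appendix
\section{Technical lemmas}

Let Assumption \ref{as:LM} hold. Then
$\gamma(r)\sim B(d,1-2d)\,r^{2d-1}\ell(r)^2$, where $B(\cdot,\cdot)$ is the beta
function \citep[equation (2.22)]{IK06}. Karamata's theorem and the uniform
convergence theorem \citep[Theorem 1.2.1]{BGT} give, for large $n$,
\begin{equation}\label{eq:regular}
G_n:=\sum_{|r|\le n}|\gamma(r)|\asymp w_n^2,\qquad
\gamma(j)\asymp\frac{w_n^2}{n},\quad\phi_j\asymp\frac1{nw_n}
\quad(n/2\le j\le3n).
\end{equation}
The first lemma is used for Theorem \ref{thm:mseLM}, and the second only in Section
\ref{sec:ell}. For $m=1$, the truncation error in the first lemma was studied by
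\citet[Proposition 2.1.1]{G07}.

\begin{lemma}\label{lem:var}
For all $m,n\in\N$, $\|W_n^m\|_V\le C(m/n)^d$.
\end{lemma}

\begin{proof}
By (\ref{eq:regular}),
\[
\Big\|\sum_{j=n+1}^{2n}\phi_jX_{-j}\Big\|_V^2\le nG_n\max_{n<j\le2n}\phi_j^2\le C/n.
\]
After enlarging $C$, this holds for all $n\in\N$. Summing over dyadic blocks gives
$\|\sum_{j>n}\phi_jX_{-j}\|_V\le Cn^{-1/2}$. By (\ref{eq:wiener}) and stationarity,
\[
\|W_n^m\|_V\le C\sum_{i=1}^m|\psi_{m-i}|(n+i-1)^{-1/2}.
\]
Since $d<1/2$, we have $|\psi_{m-i}|\le C(m+1-i)^{-1/2}$. Since
$n+i-1\ge\max(n,i)$, we have
$(n+i-1)^{-1/2}\le n^{-d}i^{d-1/2}\le(m/n)^di^{-1/2}$. The claim follows from
$\sum_{i=1}^m\{i(m+1-i)\}^{-1/2}\le4$.
\end{proof}

\begin{lemma}\label{lem:lower}
There are $c>0$ and $n_0\in\N$, independent of $m$, such that
$D_n^m\ge c\sum_{k=n+1}^{2n}\phi_k^m$ whenever $n\ge n_0$ and $\phi_k^m\ge0$ for all
$k>n$.
\end{lemma}

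\begin{proof}
Let $S=X_1+\dots+X_n$. Since $|(X_t,S)_V|\le G_n$ for $1\le t\le n$,
\[
G_nD_n^m\ge(P_{[1,n]}W_n^m,S)_V=(W_n^m,S)_V
=\sum_{k>n}\phi_k^m\sum_{r=k-n}^{k-1}\gamma(r).
\]
Only finitely many $\gamma(r)$ are negative. So, for large $n$, the inner sum is
nonnegative whenever $k>2n$. If $n<k\le2n$, at least $n/2$ of its indices lie in
$[n/2,2n]$, and by (\ref{eq:regular}) it is at least $cw_n^2-C$. For large $n$ this
exceeds a positive constant times $G_n$. Dividing by $G_n$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baxter(1962)]{B62}
G. Baxter. An asymptotic result for the finite predictor.
\emph{Math. Scand.}, 10:137--144, 1962.

\bibitem[Baxter(1963)]{B63}
G. Baxter. A norm inequality for a ``finite-section'' Wiener--Hopf equation.
\emph{Illinois J. Math.}, 7:97--103, 1963.

\bibitem[Bingham et~al.(1989)]{BGT}
N. H. Bingham, C. M. Goldie, and J. L. Teugels. \emph{Regular Variation}.
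Cambridge University Press, 1989.

\bibitem[Findley(1991)]{F91}
D. F. Findley. Convergence of finite multistep predictors from incorrect models and
its role in model selection. Research Report RR-91/04, U.S. Bureau of the Census,
1991.

\bibitem[Flajolet and Sedgewick(2009)]{FS09}
P. Flajolet and R. Sedgewick. \emph{Analytic Combinatorics}.
Cambridge University Press, 2009.

\bibitem[Godet(2007)]{G07}
F. Godet. Linear prediction of long-range dependent time series.
arXiv:math/0702485, 2007.

\bibitem[Inoue and Kasahara(2006)]{IK06}
A. Inoue and Y. Kasahara. Explicit representation of finite predictor coefficients
and its applications. \emph{Ann. Statist.}, 34:973--993, 2006.

\bibitem[Inoue et~al.(2018)]{IKP18}
A. Inoue, Y. Kasahara, and M. Pourahmadi. Baxter's inequality for finite predictor
coefficients of multivariate long-memory stationary processes.
\emph{Bernoulli}, 24:1202--1232, 2018.

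\bibitem[Inoue and Yang(2023)]{IY23}
A. Inoue and J. Yang. Local approximations of inverse block Toeplitz matrices and
Baxter-type theorems for long-memory processes. arXiv:2304.00470, 2023.

\bibitem[Spitzer and Stone(1960)]{SS60}
F. L. Spitzer and C. J. Stone. A class of Toeplitz forms and their application to
probability theory. \emph{Illinois J. Math.}, 4:253--277, 1960.

\bibitem[Subba Rao and Yang(2021)]{SRY}
S. Subba Rao and J. Yang. Reconciling the Gaussian and Whittle likelihood with an
application to estimation in the frequency domain.
\emph{Ann. Statist.}, 49:2774--2802, 2021.

\bibitem[Yang(2024)]{Y24}
J. Yang. On the asymptotic behavior of a finite section of the optimal causal
filter. \emph{Bernoulli}, 30:3137--3164, 2024. arXiv:2302.02613.

\end{thebibliography}
\end{document}
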